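\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde A}
\newcommand{\tZ}{\tilde Z}
\newcommand{\bmu}{\bar\mu}

\title{Bounding the average derivative effect with a replicated exposure\\ and no sensitivity parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis requires the analyst to say how strong unmeasured confounding might be. We show that, for the average derivative effect (ADE), this input can be dropped when the exposure has a replicate: a second exposure that is an independent copy of the first given all confounders. For a bounded outcome and under regularity conditions, we construct a finite interval that depends only on the observed distribution and contains the ADE, whatever the dimension and strength of the confounder. The interval is a single point as soon as the exposures admit one latent explanation satisfying a completeness condition, whether or not that explanation is the true one. For example, four jointly normal replicates identify the ADE. In clusters of even size $T$, the width cannot be uniformly reduced by any constant factor. For exposures in $[0,1]$, the same interval attains the optimal exponential rate in $T$ under an odds ratio sensitivity model, and the optimal order $1/T$ when the latent densities merely have bounded second derivatives. We also calibrate existing sensitivity parameters and, given a smoothness bound, construct confidence intervals that are valid in finite samples.
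\end{abstract}

\section{Introduction}

Many observational studies concern a continuous exposure, such as income, price or pollution. A convenient summary of its causal effect is the average derivative effect (ADE), the rate at which the mean outcome changes when every exposure is raised slightly \citep{Powell,RY}. Like any causal estimand, the ADE can be distorted by confounders that were not measured.

The usual response is a sensitivity analysis. \citet{Zhang} bounds the ADE when the log odds ratio between the latent and observed exposure densities grows by at most $\gamma$ per unit of dose. \citet{RY} and \citet{LSS} bound the bias through the mean squared difference between the latent and observed scores. \citet{Marmarelis} and \citet{Dalal} study models related to Zhang's for the dose-response curve. In each case the conclusion depends on a parameter that the analyst must supply, and \citet{Zhang} lists the calibration of $\gamma$ as an open direction. Existing calibration methods compare the unmeasured confounder with measured ones \citep{Hsu,McClean}, so they still need an assumption on relative strength.

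In this paper we ask whether the data can limit the confounding on their own. They can if the exposure is \emph{replicated}, meaning that we observe a second exposure drawn independently from the same latent distribution. This is the standard model for members of a cluster when all confounding acts at the cluster level. It also holds for the past and future of a reversible Markov time series. A confounder that moves the exposure must then move the replicate in the same way, so it shows up in their joint distribution.

Repeated exposures have a long history in panel data. With unrestricted fixed effects, derivative effects are identified for ``stayers,'' whose exposure is the same in two periods \citep{HW,CFHHN}. For a continuous exposure this group typically has probability zero. Results for the whole population use an index or exponential family restriction \citep{AM,LPS,AI}, a known bound on the derivative \citep{LPS}, or many periods \citep{CDGHN}. For discrete exposures, bounds that need no sensitivity parameter are given by \citet{CFHN} and \citet{LW}. These start from the fact that an unidentified mean lies in the range of the outcome. A derivative has no such range, even when the outcome is binary. Much of this literature allows more serial dependence than we do, so the assumptions are not nested.

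Two other lines of work are close to ours. \citet{ZDF} use a factor model for several treatments to learn how they depend on a shared confounder, and obtain bounded bias in Gaussian models. Proximal causal inference identifies effects from negative controls, provided that completeness or bridge conditions hold for the true confounder \citep{Miao,Cui,Kallus}. Our interval requires neither a model for the latent exposure density nor completeness.

We make four contributions. First, for a bounded outcome and under the conditions of Sections \ref{sec:prelim} and \ref{sec:model}, one replicate yields a finite interval for the population ADE with no sensitivity parameter (Theorem \ref{thm:main}). Second, a condition on the observed exposures alone collapses the interval to a point, and in clusters a condition of the same kind identifies $\gamma$ itself (Theorem \ref{thm:point}). Third, in clusters of even size $T$ the interval has the best possible constant, and it is rate optimal over two different classes without knowledge of either (Theorem \ref{thm:opt}). In Zhang's model with a bounded exposure, its width is of order $\gamma^T$ as $\gamma\to0$, compared with order $\gamma$ for Zhang's bounds. Fourth, for clusters with bounded exposures and a known smoothness bound, we give finite-sample confidence intervals (Theorem \ref{thm:ci}). Proofs are in the appendix.

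\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We observe $(X,Y,A,Z,\tA,\tZ)$. Here $X$ is a vector of covariates, $A\in\R$ is the exposure, $Y$ is the outcome, and $Z$ is a possibly empty vector of auxiliary exposures. The block $(\tA,\tZ)$ will be the replicate of $(A,Z)$; its outcome need not be observed. The potential outcomes $Y(a)$ form a jointly measurable process. The unmeasured confounder $U$ takes values in an arbitrary standard Borel space.

All arguments are carried out given $X=x$, and we suppress $x$. With covariates, every integral over the dose is followed by an expectation over $X$. We write $f(a\mid u)$ for the latent exposure density, $s(a\mid u)=f'(a\mid u)/f(a\mid u)$ for its score, and $p(a)$ for the observed density. Primes denote derivatives in $a$. We set $\mu(a,u)=E[Y(a)\mid U=u]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(U)$, the space of square-integrable functions of $U$. We use the random variables
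\[
F(a)=f(a\mid U),\qquad F'(a)=f'(a\mid U),\qquad \bmu(a)=\mu(a,U)-\tfrac12 .
\]
Finally, $K$ is a smooth probability density supported in $[-1,1]$, $K_h(t)=K(t/h)/h$, and $K_h'$ is the derivative of $K_h$.

\subsection{Estimand and assumptions}
The ADE is $\theta=\lim_{\delta\to0}\delta^{-1}E[Y(A+\delta)-Y(A)]$.

\begin{assumption}[Consistency and bounded outcome]\label{a:cons}
$Y=Y(A)$, and $0\le Y(a)\le1$ for all $a$.
\end{assumption}

\begin{assumption}[Latent ignorability]\label{a:ign}
$\{Y(a)\}_{a\in\R}\indep(A,Z,\tA,\tZ)\mid X,U$.
\end{assumption}

Thus the other exposures act as negative controls. They are related to the outcome only through $A$ and the confounders.

\begin{assumption}[Regularity]\label{a:reg}
(i) Each $f(\cdot\mid u)$ is continuously differentiable on $\R$ and tends to zero at $\pm\infty$. (ii) The derivative $\mu'(a,u)$ exists, is continuous in $a$, and is bounded.
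\end{assumption}

The value of the bound in (ii) is never used. The latent densities may vanish on sets that depend on $u$, so positivity is not assumed. A nonnegative differentiable function has zero derivative at its zeros, and therefore
\begin{equation}\label{eq:local}
F'(a)=0\quad\text{on the event }\{F(a)=0\}.
\end{equation}

\section{Replication model}\label{sec:model}

The following assumption takes the place of a sensitivity model.

\begin{assumption}[Replication]\label{a:rep}
Given $(X,U)$, the blocks $(A,Z)$ and $(\tA,\tZ)$ are independent and identically distributed.
\end{assumption}

\begin{example}[Cluster design]\label{ex:cluster}
Let $A_1,\dots,A_T$ be i.i.d.\ given $(X,U)$, with $T=2m$, and let $Y$ be the outcome of unit 1. Take $(A,Z)=(A_1,\dots,A_m)$ and $(\tA,\tZ)=(A_{m+1},\dots,A_T)$. For a pair of siblings, $Z$ is empty.
\end{example}

\begin{example}[Reversible time series]
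Given $U$, let $(A_t)$ be a stationary reversible Markov chain. An instance is a Gaussian first-order autoregression whose mean, variance and autocorrelation all depend on $U$. Include $A_0$ in $X$, and take $(A,Z)=(A_1,\dots,A_m)$ and $(\tA,\tZ)=(A_{-1},\dots,A_{-m})$. The Markov property gives conditional independence, and reversibility gives equality in distribution. The outcome may depend on both $A_1$ and $A_0$.
\end{example}

We also need an integrability condition. Lemma \ref{lem:gram} shows that it restricts only the observed distribution.

\begin{assumption}[Integrability]\label{a:S}
$S\equiv\int\|F'(a)\|\,da<\infty$.
\end{assumption}

It implies $\|F(a)\|\le S$. Dominated convergence gives $\theta=E[\mu'(A,U)]$, and integration by parts gives the usual score representation \citep{Powell,Zhang}:
\begin{equation}\label{eq:rep}
\theta=-\int E[\bmu(a)F'(a)]\,da=E[-s(A\mid U)Y].
\end{equation}

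We call a quantity \emph{identified} if it agrees under any two full-data laws that satisfy Assumptions \ref{a:cons}--\ref{a:S} and have the same observed law. For functions of $a$, we require agreement almost everywhere. An \emph{explanation} of the exposures is any latent variable model that satisfies Assumptions \ref{a:reg}(i) and \ref{a:rep} and reproduces the law of $(X,A,Z,\tA,\tZ)$. It need not account for the outcome.

For a bounded measurable function $\phi$, define
\[
F_\phi(a)=F(a)\,E[\phi(Z)\mid A=a,U],
\]
and let $V(a)$ be the closure in $L_2(U)$ of the linear space of all such variables. By a \emph{step function} we mean a rational constant plus a finite rational combination of indicators of dyadic cubes. Let $\Phi$ be the countable set of step functions of $z$.

\begin{lemma}\label{lem:gram}
Suppose Assumptions \ref{a:cons}--\ref{a:S} hold, and let $\mathcal E(a)=\{1,F'(a)\}\cup\{F_\phi(a):\phi\in\Phi\}$.
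\begin{enumerate}
\item[(a)] In every explanation, $S=\lim_{h\to0}\int\{E[K_h'(a-A)K_h'(a-\tA)]\}^{1/2}da$.
\item[(b)] The set $\{F_\phi(a):\phi\in\Phi\}$ is dense in $V(a)$.
\item[(c)] For almost every $a$, the inner products among the members of $\mathcal E(a)$ agree in any two explanations.
\item[(d)] The inner products $\langle\bmu(a)F_\phi(a),e\rangle$, for $\phi\in\Phi$ and $e\in\mathcal E(a)$, are identified.
\end{enumerate}
\end{lemma}

\begin{remark}
Multiplying two conditionally independent copies to recover a latent second moment is an old device. \citet{Knaeble} apply it to twin concordance for a binary exposure, and \citet{Johnson} use it to assess the error of a predictive model. Lemma \ref{lem:gram} does not by itself identify $\theta$. Outcomes at dose $a$ are seen only with the weight $F(a)$, and the integrand of \eqref{eq:rep} lacks that factor.
\end{remark}

\section{Bounds and identification}\label{sec:bounds}

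\subsection{The interval}
Let $\Pi_a$ be the orthogonal projection onto $V(a)$, and define
\[
G_0(a)=1-\Pi_a1,\qquad G_1(a)=F'(a)-\Pi_aF'(a),\qquad d_j(a)=\|G_j(a)\| .
\]
In the language of proximal inference, $d_0$ is the error of the best bridge function for the inverse density $1/f(a\mid U)$, and $d_1$ is the error of the best bridge function for the latent score. Both errors are weighted by $F(a)$. Set
\begin{equation}\label{eq:def}
\theta^\circ=-\int E\big[\bmu(a)\{\Pi_aF'(a)+(\Pi_a1)\,G_1(a)\}\big]\,da,
\qquad
\Delta=\frac12\int d_0(a)\,d_1(a)\,da .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:cons}--\ref{a:S}, $\theta^\circ$ is identified, $\Delta$ takes the same value in every explanation of the exposures, and
\[
|\theta-\theta^\circ|\le\Delta\le S/2<\infty .
\]
\end{theorem}

The replicate is used twice. It supplies the correction $(\Pi_a1)G_1$, after which the remaining bias involves only the product $G_0G_1$. It also reveals the norm of each factor. Since $\Delta$ does not involve $Y$, the width can be assessed before any outcomes are collected. For a pair, the interval is explicit.

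\begin{corollary}\label{cor:pair}
In Theorem \ref{thm:main}, let $Z$ be empty. Suppose that $(A,\tA)$ has a twice continuously differentiable density $k(a,b)$, and that $q(a,b)=E[Y\mid A=a,\tA=b]$ is continuously differentiable where $k>0$. Then
\begin{align*}
\theta^\circ&=-E\big[(Y-\tfrac12)\,\partial_1\log k(A,A)+\partial_2q(A,A)\big],\\
\Delta&=\frac12\int_{\{k(a,a)>0\}}\Big[\{k(a,a)-p(a)^2\}\;\partial_1\partial_2\log k(a,a)\Big]^{1/2}da .
\end{align*}
\end{corollary}

The center is a score-weighted mean of the outcome, less the ``placebo'' slope of the outcome on the sibling's exposure. The width combines the excess density of ties with the local dependence function of \citet{Holland}. If $A$ and $\tA$ are independent, then $\Delta=0$ and $\theta^\circ$ is the usual unconfounded formula. If they are standard bivariate normal with correlation $\nu$, then $\Delta\sim\nu/\sqrt{2\pi}$ as $\nu\downarrow0$.

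\subsection{Point identification}
Because $\Delta$ is the same in every explanation, we may compute it in whichever one is most convenient. Call an explanation with latent variable $U^*$ \emph{complete} if the following holds for almost every $a$ with $p(a)>0$: under the conditional law given $A=a$, an integrable $g(U^*)$ with $E[g(U^*)\mid A=a,Z]=0$ is almost surely zero.

\begin{theorem}\label{thm:point}
Suppose Assumptions \ref{a:cons}--\ref{a:S} hold.
\begin{enumerate}
\item[(a)] If the exposures have at least one complete explanation, then $\Delta=0$ and $\theta=\theta^\circ$.
\item[(b)] In the cluster design with $T=2m\ge4$, suppose that some explanation satisfies
\begin{equation}\label{eq:complete}
E[g(U^*)\mid A_1,\dots,A_{m-1}]=0\ \Longrightarrow\ g(U^*)=0\qquad\text{for all integrable }g .
\end{equation}
Then $\Delta=0$. Moreover, the true random density $f(\cdot\mid U)$ has the same law as the random density of that explanation.
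\item[(c)] For every $m\ge2$, there are two laws for a cluster of size $2m-1$ that have the same joint distribution of all exposures and outcomes but different ADEs, although the exposures have an explanation satisfying \eqref{eq:complete}.
\end{enumerate}
\end{theorem}

The hypotheses of (a) and (b) are properties of the observed law. In an ordinary negative control design, completeness must be assumed for the true confounder, since a component of $U$ that does not affect the controls cannot be detected.

Condition \eqref{eq:complete} holds with $m=2$ for location mixtures whose noise has a nonvanishing characteristic function. It also holds with $m=2$ for the dose model $f(a\mid u)\propto\eta(a)e^{\gamma au}$, $u\in[0,1]$, $\gamma>0$, of \citet{Rosenbaum}. These facts follow from uniqueness of Fourier and Laplace transforms. If four exposures fit either model, the ADE is identified without assuming that the model is true.

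\begin{example}[Normal exposures]\label{ex:normal}
In the cluster design, suppose $(A_1,\dots,A_4)$ is jointly normal, and let $\tau^2=E(A_1-A_2)^2/2$. Then
\[
\theta=E[(A_1-A_2)Y]/\tau^2 .
\]
For exchangeable units this is the within-cluster least squares slope. It equals the population ADE for arbitrary nonlinear and heterogeneous responses.
\end{example}

\begin{remark}
For finite mixtures, \citet{VS} proved that four grouped observations determine a mixture with linearly independent components, that $2m$ determine any mixture of $m$ components, and that these numbers are minimal. The last assertion of (b) extends their sufficiency results to general mixing laws. Its proof is a version of the flat extension argument of \citet{CF}.
\end{remark}

\subsection{Calibrating sensitivity parameters}
Write $w_u(a)=f(a\mid u)/p(a)$. The model of \citet{Zhang} requires
\begin{equation}\label{eq:gamma}
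|\log w_u(a)-\log w_u(b)|\le\gamma|a-b|\qquad\text{whenever }p(a)p(b)>0 .
\end{equation}
Under the hypothesis of Theorem \ref{thm:point}(b), the least $\gamma\in[0,\infty]$ for which \eqref{eq:gamma} holds almost surely is identified. The exposure-side parameter of \citet{LSS} is a function of the observed law and the latent Fisher information $J=E[s(A\mid U)^2]$. This quantity can be bracketed with two exposures and no completeness.

\begin{proposition}\label{prop:J}
In the cluster design with $T\ge2$, suppose that each latent density is twice continuously differentiable on $\R$ and vanishes outside $[0,1]$, and that $N^2\equiv\int\|F''(a)\|^2da<\infty$. Let $J^\circ=\int\langle F'(a)^2/F(a),\Pi_a1\rangle\,da$, with $0/0=0$. Then $N$ and $J^\circ$ agree in all explanations with twice continuously differentiable densities, and
\[
|J-J^\circ|\le3N\Big\{\int_{\{p>0\}}d_0(a)^2\,da\Big\}^{1/2}.
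\]
\end{proposition}

The upper limit for $J$ can be inserted in the Cauchy--Schwarz bounds of \citet{RY} and \citet{LSS}, which also cover unbounded outcomes.

\section{Optimality}\label{sec:opt}

We now consider the cluster design without covariates, with $T$ even, and write $\Delta_T$ for $\Delta$. To make the comparison demanding, we let competing methods see all $T$ outcomes and know that the pairs $(A_j,Y_j)$ are i.i.d.\ given $U$. For a class $\mathcal C$ of such laws satisfying Assumptions \ref{a:cons}--\ref{a:S}, define
\[
r_T(\mathcal C)=\tfrac12\sup\big\{|\theta(P_+)-\theta(P_-)|:\ P_\pm\in\mathcal C\text{ give the same law of }(A_j,Y_j)_{j\le T}\big\}.
\]
Any interval that depends only on the observed law and is valid over $\mathcal C$ has worst-case half-width at least $r_T(\mathcal C)$. In particular, $r_T(\mathcal C)\le\sup_{\mathcal C}\Delta_T$.

We study two classes. For the first, fix $\gamma>0$ and a continuously differentiable density $p$ on $\R$ that is positive exactly on $(0,1)$. Let $\mathcal M(\gamma,p)$ contain the laws with marginal exposure density $p$ that satisfy \eqref{eq:gamma}. Put
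\[
\varrho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\kappa(a)=\frac{E\,e^{\gamma|A-a|}}{E\,e^{-\gamma|A-a|}},\qquad
\rho=\sup_{0<a<1}\varrho(\kappa(a))\le\tanh(\gamma/2).
\]
The second class, $\mathcal S(M)$, contains the laws whose latent densities are twice continuously differentiable on $\R$, vanish outside $[0,1]$, and satisfy $|f''|\le M$. It places no limit on the odds ratio.

\begin{theorem}\label{thm:opt}
Let $T$ range over the even integers $T\ge2$.
\begin{enumerate}
\item[(a)] For every law satisfying Assumptions \ref{a:cons}--\ref{a:S}, $\Delta_T\to0$ as $T\to\infty$.
\item[(b)] For every $T$ and every $c\in(0,1)$, there are two laws with the same distribution of $(A_j,Y_j)_{j\le T}$ whose ADEs differ by at least $2c\Delta_T>0$.
\item[(c)] On $\mathcal M(\gamma,p)$ we have $\Delta_T\le2\gamma e^{\gamma/2}\rho^{T-1}$, and
\[
\lim_{T\to\infty}r_T(\mathcal M(\gamma,p))^{1/T}=\rho .
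\]
For fixed $T$ and $p$, the ratio $r_T(\mathcal M(\gamma,p))/\gamma^T$ stays bounded away from $0$ and $\infty$ as $\gamma\to0$.
\item[(d)] On $\mathcal S(M)$ we have $\Delta_T\le M/\{4(T-1)\}$. There are absolute constants $c_0,M_0>0$ such that $r_T(\mathcal S(M))\ge c_0/T$ for all $M\ge M_0$.
\end{enumerate}
\end{theorem}

By (b), the constant $1/2$ in \eqref{eq:def} cannot be lowered for any $T$, even if the center is changed. By (c) and (d), an analyst who knew $\gamma$ or $M$ could not improve on these worst-case rates, although the interval uses neither. The proofs rely on Chebyshev polynomials and moment matching. These tools have been used for other average effects by \citet{DDL} and \citet{LW}, and for unseen species by \citet{WY}.

\section{Estimation and inference}\label{sec:inf}

Suppose we observe $n$ independent clusters of size $T=2m$, with covariates allowed. We assume the conditions of Proposition \ref{prop:J}, together with a known bound $\bar N\ge N$. Recall that $N$ measures the smoothness of the observed exposure law. Unlike a sensitivity parameter, $\bar N$ does not appear in the limiting bounds below.

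Fix $h>0$, $C\ge1$, functions $\phi_0(a,z)$ and $\phi_1(a,z)$ bounded in absolute value by $C$, and a function $\lambda(a)\in[1/C,C]$. All three functions may also depend on $x$. Define
\[
g_0(a)=1-K_h(a-A)\phi_0(a,Z),\qquad g_1(a)=K_h'(a-A)-K_h(a-A)\phi_1(a,Z),
\]
and define $\tilde g_0,\tilde g_1$ in the same way from $(\tA,\tZ)$. Let
\begin{align*}
\xi&=-(Y-\tfrac12)\{\phi_1(A,Z)+\phi_0(A,Z)\,\tilde g_1(A)\},\\
\omega&=\frac14\int_0^1\{\lambda(a)g_1(a)\tilde g_1(a)+g_0(a)\tilde g_0(a)/\lambda(a)\}\,da,\\
b&=\tfrac12h\bar N(1+C)(1+C\bar N).
\end{align*}
Both $\xi$ and $\omega$ are bounded functions of one cluster.

Enumerate by $j=1,2,\dots$ all choices in which the three functions are step functions, $C$ is an integer and $h$ is rational. Let $B_j$ be a constant bounding $|\xi_j|+|\omega_j|$, and put $t_{jn}=B_j\{2\log(2^{j+1}/\alpha)/n\}^{1/2}$. With bars denoting sample means, set
\[
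\widehat\theta_{\min}=\max_{j\le n}\{\bar\xi_j-\bar\omega_j-b_j-t_{jn}\},\qquad
\widehat\theta_{\max}=\min_{j\le n}\{\bar\xi_j+\bar\omega_j+b_j+t_{jn}\}.
\]

\begin{theorem}\label{thm:ci}
Under Assumptions \ref{a:cons}--\ref{a:S} and the conditions of this section, the following hold.
\begin{enumerate}
\item[(a)] For every choice of $(h,C,\phi_0,\phi_1,\lambda)$, $|\theta-E\xi|\le E\omega+b$.
\item[(b)] For every $n$, $P(\widehat\theta_{\min}\le\theta\le\widehat\theta_{\max})\ge1-\alpha$.
\item[(c)] Almost surely, $\liminf_n\widehat\theta_{\min}\ge\theta^\circ-\Delta$ and $\limsup_n\widehat\theta_{\max}\le\theta^\circ+\Delta$.
\end{enumerate}
\end{theorem}

The enumeration is a theoretical device. By (a), one may instead train $\phi_0$, $\phi_1$ and $\lambda$ by any method on a separate fold, and then form confidence limits for the two means $E(\xi\pm\omega)$. Poor training widens the interval but does not affect its coverage.

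\section{Discussion}

A replicated exposure turns the errors of the best bridge functions into features of the observed distribution. For the ADE this gives finite bounds with no assumption on the strength of confounding.

The price is Assumption \ref{a:rep} together with Assumption \ref{a:ign}: every unmeasured confounder must be shared with the replicate, and the other exposures must not affect the outcome. Confounders specific to one unit still call for a sensitivity analysis such as that of \citet{Zhang}.

Several questions remain. Theorem \ref{thm:opt} concerns worst cases, and we do not claim that the interval is the exact identified set at every observed law. Theorem \ref{thm:ci} gives no rate in $n$. The bounds depend on derivatives of a joint density along a diagonal, so slower than parametric rates should be expected in general, and the practical performance of the procedure has yet to be studied. It would also be useful to cover time series that are not reversible.

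\begin{thebibliography}{99}
\bibitem[Altonji and Matzkin(2005)]{AM} J. Altonji and R. Matzkin. Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica}, 73, 2005.
\bibitem[Arkhangelsky and Imbens(2024)]{AI} D. Arkhangelsky and G. Imbens. Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies}, 91, 2024.
\bibitem[Chernozhukov et~al.(2013)]{CFHN} V. Chernozhukov, I. Fern\'andez-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 2013.
\bibitem[Chernozhukov et~al.(2015)]{CFHHN} V. Chernozhukov, I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey. Nonparametric identification in panels using quantiles. \emph{Journal of Econometrics}, 188, 2015.
\bibitem[Chernozhukov et~al.(2026a)]{LSS} V. Chernozhukov, C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis. Long story short: Omitted variable bias in causal machine learning. \emph{Review of Economics and Statistics}, 2026a.
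\bibitem[Chernozhukov et~al.(2026b)]{CDGHN} V. Chernozhukov, B. Deaner, Y. Gao, J. Hausman, and W. Newey. Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291, 2026b.
\bibitem[Cui et~al.(2024)]{Cui} Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119, 2024.
\bibitem[Curto and Fialkow(1996)]{CF} R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the American Mathematical Society}, 119, 1996.
\bibitem[Dalal and Tchetgen~Tchetgen(2025)]{Dalal} A. Dalal and E. Tchetgen Tchetgen. Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946, 2025.
\bibitem[Davezies et~al.(2021)]{DDL} L. Davezies, X. D'Haultf{\oe}uille, and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.
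\bibitem[Hoderlein and White(2012)]{HW} S. Hoderlein and H. White. Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics}, 168, 2012.
\bibitem[Holland and Wang(1987)]{Holland} P. Holland and Y. Wang. Dependence function for continuous bivariate densities. \emph{Communications in Statistics: Theory and Methods}, 16, 1987.
\bibitem[Hsu and Small(2013)]{Hsu} J. Hsu and D. Small. Calibrating sensitivity analyses to observed covariates in observational studies. \emph{Biometrics}, 69, 2013.
\bibitem[Johnson et~al.(2024)]{Johnson} D. Johnson, D. Tarlow, D. Duvenaud, and C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. \emph{International Conference on Machine Learning}, 2024.
\bibitem[Kallus et~al.(2021)]{Kallus} N. Kallus, X. Mao, M. Uehara, and Z. Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.
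\bibitem[Knaeble et~al.(2023)]{Knaeble} B. Knaeble, B. Osting, and P. Tshiaba. An asymptotic threshold of sufficient randomness for causal inference. \emph{Stat}, 12, 2023.
\bibitem[Lee and Weidner(2026)]{LW} S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, version of May 2026.
\bibitem[Lions and Villani(1995)]{LV} P.-L. Lions and C. Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 321, 1995.
\bibitem[Liu et~al.(2021)]{LPS} L. Liu, A. Poirier, and J.-L. Shiu. Identification and estimation of partial effects in nonlinear semiparametric panel models. arXiv:2105.12891, 2021.
\bibitem[Marmarelis et~al.(2023)]{Marmarelis} M. Marmarelis, E. Haddad, A. Jesson, N. Jahanshad, A. Galstyan, and G. Ver Steeg. Partial identification of dose responses with hidden confounders. \emph{Uncertainty in Artificial Intelligence}, 2023.
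\bibitem[McClean et~al.(2026)]{McClean} A. McClean, Z. Branson, and E. Kennedy. Calibrated sensitivity models. \emph{Biometrika}, 2026.
\bibitem[Miao et~al.(2018)]{Miao} W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
\bibitem[Powell et~al.(1989)]{Powell} J. Powell, J. Stock, and T. Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica}, 57, 1989.
\bibitem[Rosenbaum(1989)]{Rosenbaum} P. Rosenbaum. Sensitivity analysis for matched observational studies with many ordered treatments. \emph{Scandinavian Journal of Statistics}, 16, 1989.
\bibitem[Rothenh\"ausler and Yu(2019)]{RY} D. Rothenh\"ausler and B. Yu. Incremental causal effects. arXiv:1907.13258, 2019.
\bibitem[Vandermeulen and Scott(2019)]{VS} R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47, 2019.
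\bibitem[Wu and Yang(2019)]{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.
\bibitem[Zhang(2025)]{Zhang} J. Zhang. A sensitivity analysis for the average derivative effect. arXiv:2511.06243, 2025.
\bibitem[Zheng et~al.(2025)]{ZDF} J. Zheng, A. D'Amour, and A. Franks. Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. \emph{Journal of Machine Learning Research}, 26, 2025.
\end{thebibliography}

\appendix

\section{Proof of results in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $g=g(A,Z)$ and $\tilde g=\tilde g(\tA,\tZ)$ be bounded. Assumption \ref{a:rep} gives the first identity below, and adding Assumptions \ref{a:cons} and \ref{a:ign} gives the second:
\begin{equation}\label{eq:pair}
E[g\tilde g]=\big\langle E[g\mid U],E[\tilde g\mid U]\big\rangle,\qquad
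E[(Y-\tfrac12)g\tilde g]=\big\langle E[\bmu(A)g\mid U],E[\tilde g\mid U]\big\rangle .
\end{equation}
With $*$ denoting convolution in the dose,
\begin{gather*}
E[K_h'(a-A)\mid U]=(K_h*F')(a),\qquad E[K_h(a-A)\phi(Z)\mid U]=(K_h*F_\phi)(a),\\
E[\bmu(A)K_h(a-A)\phi(Z)\mid U]=\{K_h*(\bmu F_\phi)\}(a).
\end{gather*}
The first two formulas also hold for the replicate.

(a) The integrand is $\|(K_h*F')(a)\|$. By Minkowski's inequality, its integral is at most $S$. Each $f'(\cdot\mid u)$ is continuous, so $K_h*F'\to F'$ pointwise, and Fatou's lemma shows that the lower limit of the integral is at least $S$. This argument does not require $S<\infty$. Hence $S$ is finite in every explanation once it is finite in one.

(b) Let $\nu_a(dz)=E[F(a)^2P(Z\in dz\mid A=a,U)]$, a finite Borel measure. Jensen's inequality gives $\|F_\phi(a)\|^2\le\int\phi^2d\nu_a$. The map $\phi\mapsto F_\phi(a)$ is linear and $\Phi$ is dense in $L_2(\nu_a)$, which proves the claim.

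(c) and (d). The maps $F'$, $F_\phi$ and $\bmu F_\phi$ are locally Bochner integrable from $\R$ into the separable space $L_2(U)$. By the Lebesgue differentiation theorem for Bochner integrals, their convolutions with $K_h$ converge to them in norm at almost every $a$. Since $\Phi$ is countable, one null set serves for all $\phi\in\Phi$ and for both laws being compared. Outside it, each inner product in (c) or (d) is a limit of the observed expectations in \eqref{eq:pair}. Those in (c) involve the exposures only.
\end{proof}

\section{Proof of results in Section \ref{sec:bounds}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:gram}(b),
\[
d_0(a)=\inf_{\phi\in\Phi}\|1-F_\phi(a)\|,\qquad d_1(a)=\inf_{\phi\in\Phi}\|F'(a)-F_\phi(a)\| .
\]
These functions are measurable, and by Lemma \ref{lem:gram}(c) they agree almost everywhere in any two explanations. So does $\Delta$. Taking $\phi=0$ gives $d_0\le1$ and $d_1\le\|F'\|$, so $\Delta\le S/2$.

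Enumerate $\Phi$ starting with $0$. For each $a$, let $\phi_{0,l}$ and $\phi_{1,l}$ be the first minimizers of the two criteria among the first $l$ elements. These choices are measurable in $a$ and are the same under the two laws being compared. By Pythagoras' theorem, $F_{\phi_{0,l}}(a)\to\Pi_a1$ and $F_{\phi_{1,l}}(a)\to\Pi_aF'(a)$ in norm. Since $|\bmu|\le1/2$, the integrand of $\theta^\circ$ is the limit of
\[
\langle\bmu F_{\phi_{1,l}},1\rangle+\langle\bmu F_{\phi_{0,l}},F'-F_{\phi_{1,l}}\rangle .
\]
This is identified by Lemma \ref{lem:gram}(d). The limit is at most $\|F'(a)\|$ in absolute value, so $\theta^\circ$ is well defined and identified.

Finally, $1=\Pi_a1+G_0$ gives the pointwise identity
\begin{equation}\label{eq:factor}
F'=\Pi_aF'+(\Pi_a1)G_1+G_0G_1 .
\end{equation}
By \eqref{eq:rep}, $\theta-\theta^\circ=-\int E[\bmu G_0G_1]\,da$. The bound $|\bmu|\le1/2$ and the Cauchy--Schwarz inequality finish the proof.
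\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pair}]
Here $V(a)$ is the span of $F(a)$. Write $k$, $k_1$ and $k_{12}$ for $k$, $\partial_1k$ and $\partial_1\partial_2k$ evaluated at $(a,a)$. By symmetry, $\partial_2k=k_1$ there. The limits in the proof of Lemma \ref{lem:gram} give, almost everywhere,
\[
\langle1,F\rangle=p,\qquad\|F\|^2=k,\qquad\langle F,F'\rangle=k_1,\qquad\|F'\|^2=k_{12}.
\]
Where $k=0$, we have $F=F'=0$ by \eqref{eq:local}, and there is no contribution. Elsewhere $\Pi_a1=(p/k)F$ and $\Pi_aF'=(k_1/k)F$. Hence $d_0^2=1-p^2/k$ and $d_1^2=k_{12}-k_1^2/k=k\,\partial_1\partial_2\log k$, which gives $\Delta$.

The same limits give $\langle\bmu F,F\rangle=k(q-\frac12)$ and $\langle\bmu F,F'\rangle=k_1(q-\frac12)+k\,\partial_2q$. Therefore $E[\bmu(\Pi_a1)G_1]=p\,\partial_2q$. Also $E[\bmu\,\Pi_aF']=(k_1/k)\,p\,E[Y-\frac12\mid A=a]$. Integrating gives $\theta^\circ$.
\end{proof}

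\begin{proof}[Proof of Theorem \ref{thm:point}(a) and (b)]
(a) By Theorem \ref{thm:main} we may compute $d_1$ in the complete explanation. If $p(a)=E F(a)=0$, then $F'(a)=0$ by \eqref{eq:local}. Otherwise, for every bounded $\phi$,
\[
0=\langle G_1(a),F_\phi(a)\rangle=p(a)\,E[G_1(a)\phi(Z)\mid A=a].
\]
Completeness gives $G_1(a)=0$ almost surely on $\{F(a)>0\}$. Together with \eqref{eq:local}, this yields $d_1(a)^2=\langle G_1(a),F'(a)\rangle=0$.

(b) In the cluster design, $Z$ consists of $m-1$ exposures that are independent of $A$ given $U^*$. Applying \eqref{eq:complete} to $g(U^*)f(a\mid U^*)$ shows that the explanation is complete, so $\Delta=0$.

For bounded $\phi$, consider the linear map
\[
W:\ E[\phi(A_1,\dots,A_m)\mid U^*]\longmapsto E[\phi(A_1,\dots,A_m)\mid U].
\]
By \eqref{eq:pair}, it is well defined and preserves inner products. Let $\mathcal D$ be the part of its domain generated by functions of $m-1$ exposures. By \eqref{eq:complete}, $\mathcal D$ is dense in $L_2(U^*)$. Hence $W$ extends to an isometry from $L_2(U^*)$ into $L_2(U)$, with $W1=1$.

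For bounded $g$, put $t_g=E[g(A)\mid U]$ and $t_g^*=E[g(A)\mid U^*]$. Conditional independence gives $W(t_g^*v)=t_g\,Wv$ for $v\in\mathcal D$. Since $t_g$ and $t_g^*$ are bounded, this extends to all $v\in L_2(U^*)$. By induction, $W\prod_it^*_{g_i}=\prod_it_{g_i}$ for every finite product. Taking inner products with $1$ shows that the bounded families $(t_g)$ and $(t_g^*)$ have the same mixed moments, and hence the same finite-dimensional laws. A continuous density is measurably determined by its integrals over intervals with rational endpoints, so the two random densities have the same law.
\end{proof}

Part (c) is proved at the end of Appendix \ref{app:opt}.

\begin{proof}[Details for Example \ref{ex:normal}]
The exposures are exchangeable with nonnegative covariance, and $\tau>0$ because they have a joint density. They therefore have the explanation $A_j=U^*+\varepsilon_j$, with $U^*$ normal or constant and the $\varepsilon_j$ independent $N(0,\tau^2)$. In this explanation $\tau^2F'(a)+aF(a)=F(a)U^*$. If $\phi_l(Z)$ is $A_2$ truncated at $\pm l$, it follows that $\|\tau^2F'(a)+aF(a)-F_{\phi_l}(a)\|\to0$.

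The proof of Lemma \ref{lem:gram}(c) applies to any countable set of bounded functions, so the same convergence holds under the true law for almost every $a$. Thus $F'(a)=F(a)\{E[A_2\mid U]-a\}/\tau^2$. Substituting in \eqref{eq:rep} and using $A_2\indep(A_1,Y)\mid U$ gives the formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:J}]
Arguing as in Lemma \ref{lem:gram}(a), with Jensen's inequality in place of Minkowski's,
\[
N^2=\lim_{h\to0}\int E[K_h''(a-A)K_h''(a-\tA)]\,da .
\]
We next use an inequality of the type studied by \citet{LV}. For a latent density $f$, let $v=f+\epsilon$ with $\epsilon>0$. Since $f'$ vanishes at $0$ and $1$, integration by parts gives
\[
\int\frac{v'^4}{v^2}=3\int\frac{v'^2v''}{v}\le3\Big(\int\frac{v'^4}{v^2}\Big)^{1/2}\Big(\int f''^2\Big)^{1/2}.
\]
Letting $\epsilon\downarrow0$ and averaging over $U$ shows that $H=F'^2/F$ satisfies $\int\|H\|^2da\le9N^2$. Now $J-J^\circ=\int\langle H,G_0\rangle\,da$, and $H=0$ where $p=0$. The Cauchy--Schwarz inequality gives the bound.

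By \eqref{eq:local}, $\langle H,F_\phi\rangle=E[F'^2E\{\phi(Z)\mid U\}]$. For almost every $a$, this is the limit as $h\to0$ of $E[K_h'(a-A)K_h'(a-\tA)\phi(Z)]$. Take $\phi=\phi_{0,l}$ from the proof of Theorem \ref{thm:main} and let $l\to\infty$. This expresses $\langle H,\Pi_a1\rangle$, and hence $J^\circ$, through the law of the exposures.
\end{proof}

\section{Proof of results in Section \ref{sec:opt}}\label{app:opt}

\subsection{Helper lemmas}
We use a standard property of Chebyshev polynomials. Let $0<l<r$, and let $C_j$ be the Chebyshev polynomial of degree $j$ transported to $[l,r]$, with $C_j(l)=1$. It is bounded by $1$ on $[l,r]$, takes the values $(-1)^i$ at its $j+1$ ordered extremal points, and satisfies
\begin{equation}\label{eq:cheb}
C_j(0)=\tfrac12(\varrho^{-j}+\varrho^{j}),\qquad\varrho=\varrho(r/l).
\end{equation}

\begin{lemma}\label{lem:poly}
In the cluster design, suppose $f$ and $f'$ are uniformly bounded. Then $F(a)\,Q(F(a),F'(a))\in V(a)$ for every polynomial $Q$ of total degree at most $m-1$.
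\end{lemma}

\begin{proof}
For a monomial, let $\phi$ be a product of factors $K_h(a-A_j)$ and $K_h'(a-A_j)$ over distinct coordinates of $Z$. Let $h\to0$ and apply bounded convergence.
\end{proof}

All the lower bounds come from the next construction. Given nodes $0<x_0<\dots<x_T$, let $\ell_i=\prod_{j\ne i}x_j/(x_j-x_i)$. Then $\ell_i$ has sign $(-1)^i$, and Lagrange interpolation gives
\begin{equation}\label{eq:lagr}
\sum_i\ell_iQ(x_i)=Q(0)\qquad\text{whenever }\deg Q\le T .
\end{equation}
Put $\Lambda=\sum_i|\ell_i|$ and $\pi_i=|\ell_i|/\Lambda$. If the nodes are the extremal points of $C_T$ on $[x_0,x_T]$, then \eqref{eq:cheb} and \eqref{eq:lagr} give
\begin{equation}\label{eq:Lambda}
\Lambda=C_T(0)\le\varrho(x_T/x_0)^{-T}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $T\ge1$ be any integer. Suppose $f_i=\psi_0+x_i\psi$, $0\le i\le T$, are continuously differentiable densities with compact support. Suppose that on an open interval $I$ we have $\psi>0$ and $f_i=\psi\,(x_i-\zeta)$, where $0\le\zeta(a)<x_0$ and $\int_I\psi|\zeta'|<\infty$. Then for every $c\in(0,1)$ there are two laws with binary outcomes, $P(U=i)=\pi_i$ and $f(\cdot\mid i)=f_i$, which give the same distribution of $(A_j,Y_j)_{j\le T}$ and have ADEs $t$ and $-t$, where
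\[
t\ge\frac{c}{2\Lambda}\int_I\psi\,|\zeta'| .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth with compact support in $I$ and $|\chi|\le1$. Define
\[
\mu_\pm(a,i)=\frac12\pm\frac{(-1)^i}{2}\,\chi(a)\,\frac{1-\zeta(a)/x_0}{1-\zeta(a)/x_i}
\]
on $I$, and $\mu_\pm=1/2$ elsewhere. These functions take values in $[0,1]$ and satisfy Assumption \ref{a:reg}(ii). Let $Y_j(a)$ be the indicator that an independent uniform variable, one for each unit, is at most $\mu_\pm(a,U)$.

With $v=\frac12\chi\psi(1-\zeta/x_0)$, we have $(\mu_\pm-\frac12)f_i=\pm(-1)^ix_iv$. The observed density is therefore
\[
\sum_i\pi_i\prod_{j=1}^T\Big\{\tfrac12f_i(a_j)\pm(2y_j-1)(-1)^ix_iv(a_j)\Big\}.
\]
Expand the product. A term with an even number of factors $v$ does not depend on the choice of sign. A term with an odd number has the form $\pm\sum_i\pi_i(-1)^iQ(x_i)$, where $\deg Q\le T$ and $Q(0)=0$. It vanishes by \eqref{eq:lagr}. The two observed laws thus coincide.

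On $I$ we have $f_i'/f_i=\psi'/\psi-\zeta'/(x_i-\zeta)$. Since $\sum_i\ell_ix_i=0$, equation \eqref{eq:rep} gives
\[
\theta_\pm=\pm\frac1\Lambda\int_Iv\,\zeta'\sum_i\ell_i\frac{x_i}{x_i-\zeta}
=\pm\frac1{2\Lambda}\int_I\chi\,\psi\,\zeta'\prod_{i\ge1}\frac{x_i}{x_i-\zeta}.
\]
The second equality uses the partial fraction identity $\sum_i\ell_ix_i/(x_i-\zeta)=\prod_{i\ge0}x_i/(x_i-\zeta)$. The last product in the display is at least $1$. It remains to choose $\chi$ with $\chi\zeta'\ge0$ and sufficiently close to the sign of $\zeta'$.
\end{proof}

We will use the following family three times. Fix smooth densities $\psi_1$ and $\psi_2$ that are positive exactly on $(0,\frac12)$ and $(\frac12,1)$, respectively. For nodes in $(0,1]$ and a smooth $\zeta$ with $0\le\zeta<x_0$ on $[0,1]$, let
\begin{equation}\label{eq:family}
f_x=(x-\zeta)\psi_1+\Big(1-x+\int\zeta\psi_1\Big)\psi_2,\qquad x_0\le x\le1 .
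\end{equation}
These are densities, they are affine in $x$, and Lemma \ref{lem:hide} applies with $I=(0,\frac12)$ and $\psi=\psi_1$ on $I$.

\subsection{Proof of Theorem \ref{thm:opt}}

\emph{Part (a).} The spaces $V(a)$ increase with $m$. Let $G$ be the residual of $F'(a)$ after projection onto the closure of their union, so that $d_1(a)\downarrow\|G\|$. Let $\mathcal G$ be the $\sigma$-field generated by the variables $t_g=E[g(A)\mid U]$ for bounded $g$. Then $F(a)$, $F'(a)$ and every $F_\phi(a)$ are $\mathcal G$-measurable, and so is $G$. The integrable variable $GF(a)$ is orthogonal to every finite product of the $t_g$. By the monotone class theorem, $GF(a)=0$. By \eqref{eq:local}, $\|G\|^2=\langle G,F'(a)\rangle=0$. Since $d_0d_1\le\|F'\|$, dominated convergence gives $\Delta_T\to0$.

\medskip
\emph{Part (b).} Fix any nodes in $(0,1]$, and use \eqref{eq:family} with $\zeta(a)=\eta a$ and $0<\eta<x_0$. Outside $I$, $F'(a)$ is a constant multiple of $F(a)$, so $d_1=0$. On $I$, $F'=(\psi_1'/\psi_1)F-\eta\psi_1$, so $d_1=\eta\psi_1d_0$.

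Let $Q(x)=\prod_{i\text{ odd}}(1-x/x_i)$, which has degree $m$. It vanishes at every node with $\ell_i<0$, so \eqref{eq:lagr} gives $\sum_i\pi_iQ(x_i)^2=1/\Lambda$. For $a\in I$, the variable $1-Q(x_U)/Q(\eta a)$ is a polynomial of degree $m$ in $F(a)=\psi_1(a)(x_U-\eta a)$ with no constant term. It lies in $V(a)$ by Lemma \ref{lem:poly}. Hence $d_0(a)^2\le1/\{\Lambda Q(\eta a)^2\}$. As $Q$ is positive and decreasing on $[0,x_0]$,
\[
\Delta_T\le\frac{\eta}{2\Lambda Q(\eta)^2}.
\]
For any $c'\in(0,1)$, Lemma \ref{lem:hide} gives ADEs $\pm t$ with $t\ge c'\eta/(2\Lambda)\ge c'Q(\eta)^2\Delta_T$. Since $Q(\eta)\to1$ as $\eta\to0$, we can arrange $t\ge c\Delta_T$. Finally, $\Delta_T\ge t>0$ by Theorem \ref{thm:main}.

\medskip
\emph{Part (c), upper bound.} Fix $a\in(0,1)$ and write $w=w_U(a)$. Since $\int pw_u=1$, condition \eqref{eq:gamma} places $w$ in $[l,r]$, where $l=1/Ee^{\gamma|A-a|}$ and $r=1/Ee^{-\gamma|A-a|}\le e^\gamma$. Note that $r/l=\kappa(a)$. By \eqref{eq:cheb}, the polynomial $R_j=C_j/C_j(0)$ satisfies $R_j(0)=1$ and $|R_j|\le2\rho^j$ on $[l,r]$.

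We have $w=F/p$ and $pw'=F'-(p'/p)F$. Lemma \ref{lem:poly} therefore shows that $V(a)$ contains both $1-R_m(w)$ and
\[
F'-pw'R_{m-1}(w)=(p'/p)F+pw'\{1-R_{m-1}(w)\}.
\]
Moreover, $|w'|\le\gamma w$ and $\|w\|^2\le rE[w]\le e^\gamma$. It follows that $d_0\le2\rho^m$ and $d_1\le2\gamma e^{\gamma/2}p(a)\rho^{m-1}$. Integrating gives the bound.

\medskip
\emph{Part (c), lower bounds.} Let $g$ be smooth with $|g'|\le1$, and set $w_\pm=e^{\pm\gamma g}/Ee^{\pm\gamma g(A)}$ and $L=w_-/w_+$. On $[0,1]$ we have $e^{-\gamma}\le w_\pm\le e^\gamma$. Suppose that $g'>0$ on $I=(a_0,a_1)\subset(0,1)$ and that $\kappa\equiv L(a_1)>1$. Then $L>\kappa$ on $I$. Take the extremal points of $C_T$ on $[1,\kappa]$ as nodes, and let
\[
f_i=p\,w_i,\qquad w_i=\frac{(\kappa-x_i)w_++(x_i-1)w_-}{\kappa-1}.
\]
Each $w_i$ is a convex combination of $w_+$ and $w_-$, so it satisfies \eqref{eq:gamma}. On $I$, Lemma \ref{lem:hide} applies with
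\[
\psi=\frac{p(w_--w_+)}{\kappa-1},\qquad\zeta=\frac{L-\kappa}{L-1}\in(0,1),\qquad
\psi|\zeta'|=\frac{2\gamma g'pw_-}{L-1}\ge\frac{2\gamma e^{-\gamma}}{e^{2\gamma}-1}\,g'p .
\]

The marginal density is now $p\bar w$, where $\bar w=\sum_i\pi_iw_i$, and we must restore it to $p$. Give the constructed types total probability $\beta=e^{-\gamma}/2$. Give the remaining probability to one new type with $\mu=1/2$ and $w_*=(1-\beta\bar w)/(1-\beta)$. Since $\beta\bar w\le1/2$,
\[
|(\log w_*)'|\le\frac{\gamma\beta\bar w}{1-\beta\bar w}\le\gamma .
\]
The two resulting laws belong to $\mathcal M(\gamma,p)$, have the same observed law, and have ADEs $\pm\beta t$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:lower}
r_T(\mathcal M(\gamma,p))\ge\frac{\gamma e^{-2\gamma}}{2(e^{2\gamma}-1)}\,\varrho(\kappa)^T\int_Ig'p .
\end{equation}

For the limit in $T$, fix $a_0\in(0,1)$ and take $g(a)=\{(a-a_0)^2+\eta^2\}^{1/2}$. As $\eta\downarrow0$ and $a_1\downarrow a_0$, we have $\kappa\to\kappa(a_0)>1$. Hence \eqref{eq:lower} gives $\liminf_Tr_T^{1/T}\ge\varrho(\kappa(a_0))$. Taking the supremum over $a_0$ and using the upper bound shows that the limit is $\rho$.

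For the limit in $\gamma$, take $g(a)=a$ and $I=(0,E[A]/2)$. Then $\log\kappa=\gamma E[A]+O(\gamma^2)$, so $\varrho(\kappa)=\tanh(\frac14\log\kappa)\sim\gamma E[A]/4$. The right side of \eqref{eq:lower} is then of order $\gamma^T$. The upper bound is $O(\gamma^T)$ because $\rho\le\gamma/2$.

\medskip
\emph{Part (d).} A nonnegative function on $\R$ with $|f''|\le M$ satisfies $f'^2\le2Mf$, because $f(a)+tf'(a)+Mt^2/2\ge0$ for all $t$. Since $f(0)=f(1)=0$, we also have $f\le M/8$. Define $R$ by
\[
R\big(\tfrac M8\sin^2\vartheta\big)=\frac{\sin\{(T-1)\vartheta\}}{(T-1)\sin\vartheta}.
\]
As $T-1$ is odd, $R$ is a polynomial of degree $m-1$. It satisfies $R(0)=1$ and $xR(x)^2\le M/\{8(T-1)^2\}$ on $[0,M/8]$. By Lemma \ref{lem:poly}, $F'\{1-R(F)\}\in V(a)$. Hence $d_1\le\|F'R(F)\|\le M/\{2(T-1)\}$ on $[0,1]$, and $d_1=0$ elsewhere. With $d_0\le1$, this proves the upper bound.

For the lower bound, use \eqref{eq:family} with the extremal points of $C_T$ on $[T^{-2},1]$ as nodes, and with $\zeta(a)=\sin^2(Ta)/(2T^2)$. The functions $\zeta$, $\zeta'$ and $\zeta''$ are bounded by $1$, so $|f_x''|\le M_0$ for a constant $M_0$ that does not depend on $T$. By \eqref{eq:Lambda}, $\Lambda\le\{(T+1)/(T-1)\}^T\le9$. Lemma \ref{lem:hide} then gives
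\[
r_T(\mathcal S(M))\ge\frac1{36T}\int\psi_1(a)\,|\sin(2Ta)|\,da .
\]
The integral is positive for each $T$ and tends to $2/\pi$, so it is bounded away from zero. \qed

\subsection{Proof of Theorem \ref{thm:point}(c)}
Apply Lemma \ref{lem:hide} with $T=2m-1$ to the family \eqref{eq:family}, with $\zeta(a)=\eta a$ and $0<\eta<x_0$. This gives two laws with the same observed distribution and ADEs $\pm t\ne0$.

By Gaussian quadrature, there is a distribution on $m$ distinct points $z_1,\dots,z_m\in[x_0,x_T]$ whose first $2m-1$ moments equal those of $x_U$. Let $U^*$ have this distribution, with latent densities $f_{U^*}$. Since $f_x$ is affine in $x$, this is an explanation of the $2m-1$ exposures.

It remains to check \eqref{eq:complete}. The function $e(a)=1\{a<\frac12\}+\int\zeta\psi_1$ satisfies $E[e(A)\mid U^*]=U^*$. Products of $e$ over distinct exposures show that every polynomial of degree at most $m-1$ in $U^*$ has the form $E[\phi(A_1,\dots,A_{m-1})\mid U^*]$ with $\phi$ bounded. These polynomials include all functions on $m$ points. A function $g$ as in \eqref{eq:complete} is thus orthogonal to itself, and so it is zero. \qed

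\section{Proof of results in Section \ref{sec:inf}}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
In this proof, $|H|_2^2=E\int_0^1H(a)^2da$, where the expectation is over $(X,U)$.

(a) Put $P_i(a)=E[\phi_i(a,Z)\mid U]$ and $F_h=K_h*F$. In the cluster design $Z\indep A\mid U$, so the conditional means of $g_0$ and $g_1$ given $U$ are
\[
H_0=1-F_hP_0,\qquad H_1=F_h'-F_hP_1 .
\]
Conditional independence then gives
\[
E\xi=-\int_0^1E[\bmu F(P_1+P_0H_1)]\,da,\qquad
E\omega=\frac14\int_0^1E[\lambda H_1^2+H_0^2/\lambda]\,da\ge\frac12\int_0^1E|H_0H_1|\,da .
\]
Expanding $H_0H_1$ verifies the identity
\[
F'-F(P_1+P_0H_1)=H_0H_1+(F'-F_h')-(F-F_h)(P_1+P_0H_1).
\]
Since $F$ and $F'$ vanish at $0$, we have $|F|_2\le|F'|_2\le N$. Translating a function by at most $h$ changes it in $L_2(\R)$ by at most $h$ times the norm of its derivative. Hence $|F-F_h|_2\le hN$ and $|F'-F_h'|_2\le hN$. Also $|H_1|_2\le(1+C)N$. The last two terms of the identity therefore have integrated absolute mean at most
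\[
hN+hN\{C+C(1+C)N\}=hN(1+C)(1+CN)\le2b .
\]
Multiplying the identity by $\bmu$ and using \eqref{eq:rep} proves (a).

(b) By Hoeffding's inequality, each of the events
\[
\bar\xi_j+\bar\omega_j+t_{jn}<E(\xi_j+\omega_j),\qquad\bar\xi_j-\bar\omega_j-t_{jn}>E(\xi_j-\omega_j)
\]
has probability at most $\alpha2^{-j-1}$. Sum over $j\ge1$ and apply (a).

(c) We treat the upper limit; the lower limit is symmetric. By the strong law of large numbers, it suffices to show that $\inf_j\{E\xi_j+E\omega_j+b_j\}\le\theta^\circ+\Delta$. Define
\[
\Psi(H_0,H_1,\lambda)=\int_0^1E\Big[-\bmu(F'-H_0H_1)+\tfrac14\big(\lambda H_1^2+H_0^2/\lambda\big)\Big]da .
\]
This functional is continuous in $(H_0,H_1)$ for the norm $|\cdot|_2$. It is also continuous in $\lambda$ under almost everywhere convergence within $[1/C,C]$. As $h\to0$ with the other choices fixed, the calculations in (a) show that
\[
E\xi+E\omega+b\longrightarrow\Psi(1-FP_0,\ F'-FP_1,\ \lambda).
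\]

The selections $\phi_{0,l}$ and $\phi_{1,l}$ in the proof of Theorem \ref{thm:main} are bounded measurable functions of $(a,z,x)$. Their residuals converge to $G_0$ and $G_1$ in $|\cdot|_2$, by dominated convergence with envelopes $1$ and $\|F'\|$. Any bounded measurable function is an almost everywhere limit of uniformly bounded step functions, with respect to the product of Lebesgue measure in $(a,z)$ and the law of $X$. The same approximation applies to $\lambda$, with values kept in $[1/C,C]$. The infimum over $j$ is therefore at most $\Psi(G_0,G_1,\lambda)$ for every integer $C$ and every measurable $\lambda$ with values in $[1/C,C]$.

By \eqref{eq:factor},
\[
\Psi(G_0,G_1,\lambda)=\theta^\circ+\frac14\int_0^1(\lambda d_1^2+d_0^2/\lambda)\,da .
\]
Let $\lambda$ be $d_0/d_1$ clipped to $[1/C,C]$, with $\lambda=1$ where both vanish. As $C\to\infty$, the integrand decreases to $2d_0d_1$ and is dominated by $d_0^2+d_1^2$. The limit is $\theta^\circ+\Delta$, as required.
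\end{proof}

\end{document}
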